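# A $p^{4/3}$ threshold for covariance change-point detection by the adaptive Group Fused LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Poignard (2026) date the breaks in a $p\times p$ covariance matrix with a two-stage adaptive Group Fused LASSO. Their guarantees need $\mathcal I_{\min}\eta_{\min}^2\gg p^2$, where $\mathcal I_{\min}$ is the length of the shortest regime and $\eta_{\min}$ is the smallest jump in Frobenius norm. We determine how far this can be relaxed for independent Gaussian data with bounded spectra, bounded jumps of comparable sizes, and a sample size $T$ polynomial in $p$. Up to logarithms, the worst-case threshold of the estimator is $p^{4/3}(T/\mathcal I_{\min})^{1/(2\mu_2)}$, where $\mu_2$ is the exponent of the adaptive fusion weights. This holds when the last factor is at most $p^{1/7}$ and the entrywise LASSO penalty stays below the noise level. Above the threshold, explicit tuning gives Hausdorff consistency for $O(\log T)$ breaks. Below it, the estimator fails for all fusion parameters simultaneously on single-break designs whose first regime is shorter than $T$ by at least a power of $\log p$. This happens even where a simple scan finds the break.

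**Key words**: Adaptive weights, Cube-root asymptotics, Group Fused LASSO, Lower bound, Structural breaks.

## 1 Introduction

Fused penalties reduce change-point estimation to convex optimization. For a $p$-dimensional series with piecewise constant covariance, Lin and Poignard (2026) introduced the adaptive Group Fused least squares LASSO (GFlsL). A first Group Fused LASSO is fitted to the matrices $X_tX_t^\top$. Its jumps, raised to the power $-\mu_2$, then weight the penalty of a second fit, in the manner of Zou (2006).

Their localization theorems allow for mixing data. By their Assumption 3, they require $\mathcal I_{\min}\eta_{\min}^2\gg p^2\log(pT)$ for the first stage and $\mathcal I_{\min}\eta_{\min}^4\gg p^4\log^2(pT)$ for the second. They also suppose that $O(\log T)$ breaks are reported. We ask how large the dimension can actually be.

One strand of the literature describes what is statistically possible. Cai and Ma (2013) showed that testing a covariance matrix against alternatives at Frobenius distance $\eta$ takes of order $p/\eta^2$ observations. Wang, Yu and Rinaldo (2021) obtained a threshold linear in $p$, up to a logarithm, for locating covariance breaks measured in operator norm. Neither result concerns fused estimators.

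A second strand gives sufficient conditions for fused estimators: see Harchaoui and Lévy-Leduc (2010), Qian and Su (2016), Gibberd and Roy (2017), Zhang (2019) and Song (2026). Zhang's pointwise bounds, for example, fall below the jump only when spacing times squared jump exceeds the number of coordinates, here of order $p^2$.

On the negative side, Rojas and Wahlberg (2014) showed that the scalar fused LASSO fails on staircase signals. The closest work is Bleakley and Vert (2011, Theorems 2 and 3). For a mean shift with fixed $T$ and growing dimension, they found the noise level at which the first break selected by the unweighted Group Fused LASSO is drawn towards the centre of the sample. They corrected this with deterministic position weights. We know of no earlier result that gives the dimension threshold when the weights are learned from a first fused fit.

Under the assumptions of Section 3, we obtain three results. First, we compare the true and spurious jumps of the first stage, in a range where its fit is dominated by noise. Second, we show that the two-stage estimator is Hausdorff consistent once $\mathcal I_{\min}\eta_{\min}^2$ exceeds $p^{4/3}(T/\mathcal I_{\min})^{1/(2\mu_2)}$ by a power of $\log p$. Nothing is assumed about the number of reported breaks. Third, we prove a lower bound that matches up to logarithms. It uses one off-centre break and is uniform over all tuning parameters for which the entrywise penalty is below the noise level.

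For jumps of fixed size and regimes of length $T/\mathrm{polylog}(T)$, the largest dimension is thus $T^{3/4}$ up to logarithms, compared with $T^{1/4}$ in the existing theory.

Section 2 recalls the estimator, Section 3 states the results and Section 4 concludes. The appendices contain the proofs.

***Notation:*** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. Intervals consist of integers, and $\mathbf 1_I$ is the indicator vector of $I$. The Hausdorff distance $d_H$ is infinite if one set is empty. Throughout, $L=\log^2p$. The positive constants $c,C$ may change between occurrences and depend only on the constants in the assumptions. Inequalities are meant for large $p$.

## 2 Framework

Let $1=T_0^*<T_1^*<\dots<T^*_{m^*+1}=T+1$. The vector $X_t$ has covariance $\Theta_t^*=\Sigma_j^*$ for $T^*_{j-1}\le t<T_j^*$. Put $\mathcal T^*=\{T_1^*,\dots,T^*_{m^*}\}$ and $\mathcal I_{\min}=\min_j(T_j^*-T_{j-1}^*)$. Let $\eta_{\min}>0$ and $\eta_{\max}$ be the smallest and largest values of $\|\Sigma^*_{j+1}-\Sigma^*_j\|$. Both stages minimize over positive definite matrices.

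(i) The non-adaptive estimator $\widetilde\Theta$ minimizes
$$\frac1{2T}\sum_{t=1}^T\|X_tX_t^\top-\Theta_t\|^2+\lambda\sum_{t=2}^T\|\Theta_t-\Theta_{t-1}\|.\tag{2.1}$$
Its jumps are $J_t=\|\widetilde\Theta_t-\widetilde\Theta_{t-1}\|$, and $\widetilde{\mathcal T}=\{t:J_t>0\}$.

(ii) The adaptive estimator $\widehat\Theta$ minimizes
$$\frac1{2T}\sum_{t=1}^T\|X_tX_t^\top-\Theta_t\|^2+\lambda_1\sum_{t=1}^T\sum_{u\ne v}\xi_{uv,1t}|\Theta_{uv,t}|+\lambda_2\sum_{t=2}^T\xi_{2t}\|\Theta_t-\Theta_{t-1}\|,\tag{2.2}$$
where $\xi_{uv,1t}=\max(|\widetilde\Theta_{uv,t}|,a_T)^{-\mu_1}$ and $\xi_{2t}=\max(J_t,a_T)^{-\mu_2}$. It reports the set $\widehat{\mathcal T}=\{t:\widehat\Theta_t\neq\widehat\Theta_{t-1}\}$, of size $\widehat m$.

A *single-break design* has $m^*=1$ and $\tau:=T_1^*-1\le T/2$. Then $\mathcal I_{\min}=\tau$.

## 3 Asymptotic properties

Limits are taken as $p\to\infty$.

**Assumption 1.** The $X_t\sim\mathcal N(0,\Theta_t^*)$ are independent. The eigenvalues of every $\Sigma_j^*$ lie in a fixed interval $[\underline\mu,\overline\mu]\subset(0,\infty)$.

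**Assumption 2.** (i) $\log T=O(\log p)$ and $\mathcal I_{\min}\ge pL^2$. (ii) $1\le m^*=O(\log T)$. (iii) $\eta_{\max}=O(1)$ and $\eta_{\max}=O(\eta_{\min})$.

Assumption 1 is a special case of Assumptions 1 and 2 of Lin and Poignard, so our lower bounds apply to their model. Our positive results are not claimed for dependent data.

### 3.1 Non-adaptive case

The first stage alone cannot improve on $p^2$. The following is a version, for growing $T$ and all $\lambda$, of the boundary effect of Bleakley and Vert.

**Proposition 3.1.** *Under Assumptions 1–2, consider a single-break design with $\tau\eta_{\min}^2\le p^2$. With probability tending to one, the following holds for every $\lambda>0$. If $\widetilde{\mathcal T}$ has a point within $\tau/2$ of $T_1^*$, then it meets every interval in $[2,T]$ with at least $C\tau$ points.*

The second stage uses the sizes of the fitted jumps. The next theorem shows that these are informative well below $p^2$.

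**Theorem 3.2.** *Under Assumptions 1–2, let $\lambda$ be deterministic and put $S_\lambda=(T\lambda\eta_{\min}/p)^2$. Suppose that*
$$L^3p^{4/3}\le S_\lambda\le\min\big(p^{3/2},\ \mathcal I_{\min}\eta_{\min}^2/L^2\big).$$
*There is a deterministic $g\le CS_\lambda/(p^{2/3}\eta_{\min}^2)$ such that, with probability tending to one:*

*(i) $J_t\le CL^2p^{4/3}/(T\lambda)$ for every $t$ at distance at least $g$ from $\mathcal T^*$;*

*(ii) for each $j\le m^*$, some $t$ with $|t-T_j^*|<g$ has $J_t\ge cL^{-10}S_\lambda/(T\lambda)$.*

Conversely, no choice of $\lambda$ separates true from spurious jumps much better. The *middle third* of an interval $N$ consists of its points at distance at least $|N|/3$ from its complement.

**Theorem 3.3.** *Under Assumptions 1–2, consider a single-break design with $\operatorname{tr}\Sigma_1^*=\operatorname{tr}\Sigma_2^*$, $\tau\eta_{\min}^2\le p^{3/2}$ and $\tau L^2=o(T)$. With probability tending to one, for every $\lambda>0$ and every interval $N\subset[2,T]$ with $|N|\ge T/L$ and middle third $N'$,*
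$$\max_{|t-T_1^*|\le\tau/2}J_t\le CL^{12}\Big(1+\frac{\tau\eta_{\min}^2}{p^{4/3}}\Big)\max_{t\in N'}J_t.$$

The exponent has an informal explanation. When $T\lambda\asymp p\sqrt h$, the first stage averages about $h$ neighbouring observations. Jumps occur where the squared norm of the dual variable touches its upper bound. Over $j$ steps, this squared norm has a concave drift $p^2j^2/h$ and a random fluctuation $p\sqrt{hj}$. As in the cube-root asymptotics of Kim and Pollard (1990), the two balance, here at $j\asymp hp^{-2/3}$. The slope at that scale is $p^{4/3}$, whatever $h$ is. A true break adds a kink of slope $h\eta_{\min}^2$, and $h$ can be at most of order $\mathcal I_{\min}$.

### 3.2 Adaptive case

**Assumption 3.** The exponent $\mu_2>0$ is fixed, and $(T/\mathcal I_{\min})^{1/(2\mu_2)}\le p^{1/7}$.

Define
$$\mathcal R=p^{4/3}\Big(\frac T{\mathcal I_{\min}}\Big)^{1/(2\mu_2)},\qquad \nu=15+\frac1{\mu_2}.$$

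**Theorem 3.4.** *Suppose that Assumptions 1–3 hold and that $\mathcal I_{\min}\eta_{\min}^2\ge L^\nu\mathcal R$. Choose*
$$\lambda=\frac{p\sqrt{L^{\nu-2}\mathcal R}}{T\eta_{\min}},\qquad 0<a_T\le\bar a:=\frac{L^3p^{4/3}}{T\lambda},\qquad\lambda_1=0,\qquad\lambda_2=\bar a^{\mu_2}p\sqrt{L/T}.$$
*Then, with probability tending to one,*
$$d_H(\widehat{\mathcal T},\mathcal T^*)\le\frac{L^\nu\mathcal R}{p^{2/3}\eta_{\min}^2}\le\frac{\mathcal I_{\min}}{p^{2/3}}.$$

Lin and Poignard's default $a_T=T^{-1/2}$ is allowed. When $T/\mathcal I_{\min}$ is polylogarithmic, the error bound is $p^{2/3}/\eta_{\min}^2$ up to logarithms, whereas theirs exceeds $p^2/\eta_{\min}^2$. The reported dates form $m^*$ tight clusters; we do not assert that $\widehat m=m^*$.

The main lower bound shows that $\mathcal R$ cannot be reduced by more than logarithmic factors.

**Theorem 3.5.** *Under Assumptions 1–3, consider a single-break design with $\operatorname{tr}\Sigma_1^*=\operatorname{tr}\Sigma_2^*$ and*
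$$p^{4/3}+\mathcal I_{\min}\eta_{\min}^2\le L^{-\nu}\mathcal R.\tag{3.1}$$
*With probability tending to one, the following holds simultaneously for all $\lambda,\lambda_2,a_T,\mu_1>0$ and $\lambda_1\ge0$ such that*
$$T\lambda_1\max_{u\ne v,\,t}\xi_{uv,1t}\le\underline\mu/(2\sqrt T).\tag{3.2}$$
*For any minimizer of (2.2), either $\widehat{\mathcal T}$ has no point within $\mathcal I_{\min}/2$ of $T_1^*$, or it meets every interval in $[2,T]$ with at least $T/L$ points. In both cases, $d_H(\widehat{\mathcal T},\mathcal T^*)\ge\mathcal I_{\min}/2$.*

Because the statement is simultaneous, it covers information criteria and even tuning that uses the true date, within the range (3.2). In the second alternative $\widehat m\ge L/2$, which violates the cap $\widehat m=O(\log T)$ of the existing theory.

Condition (3.2) keeps the entrywise shrinkage below the standard error of a sample covariance. Lin and Poignard's proofs use $Tp\lambda_1\max\xi_{uv,1t}=o(\eta_{\min})$, which is the purpose of their Assumption 4. This implies (3.2) whenever $T\eta_{\min}^2\le p^2$. The term $p^{4/3}$ in (3.1) requires $T/\mathcal I_{\min}$ to exceed a power of $\log p$.

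The obstruction belongs to the estimator. For comparison, we record what a standard U-statistic, of the type used by Li and Chen (2012), achieves. Let
$$a^k=\sqrt{\frac{k(T-k)}T}\Big(\frac{\mathbf 1_{(k,T]}}{T-k}-\frac{\mathbf 1_{(0,k]}}k\Big),\qquad F_k=\sum_{s\ne t}a_s^ka_t^k(X_s^\top X_t)^2.$$

**Proposition 3.6.** *Under Assumptions 1–2, consider a single-break design with $\tau\eta_{\min}^2/(pL)\to\infty$. Any maximizer $\check k$ of $F_k$ over $1\le k<T$ satisfies $\check k/\tau\to1$ in probability.*

**Example.** Let $\Sigma_1^*=I_p$, and let one correlation change to $1/2$ after $\tau=\lfloor T/L^{2\mu_2(\nu+1)}\rfloor$ observations. Take $T\asymp p^\gamma$ with $\gamma>1$. The scan succeeds for every such $\gamma$. Within the range (3.2), the adaptive GFlsL can be tuned to have Hausdorff error $o_p(\tau)$ **if and only if $\gamma>4/3$**. The first stage alone fails for every $\gamma\le2$.

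## 4 Concluding remarks

In the setting above, adaptive fusion weights lower the dimension requirement from $p^2$ to $p^{4/3}$, and no further. The powers of $L$ are large and have not been optimized, so the results describe exponents and do not give practical sample sizes. The tuning in Theorem 3.4 uses $\eta_{\min}$ and $\mathcal I_{\min}$. The lower bound does not cover breaks at a fixed fraction of the sample, or entrywise penalties larger than (3.2), which may help for sparse matrices.

## Appendix A Intermediary results

We call $k\in[1,T-1]$ a *site*; it stands for the date $k+1$. Put $\tau_j=T_j^*-1$, $\eta=\eta_{\min}$ and
$$Y_t=X_tX_t^\top,\quad\varepsilon_t=Y_t-\Theta_t^*,\quad q_t=\|\varepsilon_t\|^2,\quad\Gamma_k=\Theta^*_{k+1}-\Theta_k^*,$$
$$d=(\operatorname{tr}\Sigma_1^*)^2\asymp p^2,\qquad\delta=L/\sqrt p.$$
Note that $m^*\le C\sqrt L$ and $\|\Theta_t^*-\Sigma_1^*\|\le C\sqrt L\eta$. Let $P$ be the orthogonal projection onto the span of the $\Sigma_j^*$.

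For a matrix sequence $A$ and $a,b\in\mathbb R^T$, write $A[a]=\sum_sa_sA_s$, $A[I]=A[\mathbf 1_I]$ and
$$R(a,b)=\sum_{s\ne t}a_sb_t\langle\varepsilon_s,\varepsilon_t\rangle,\qquad|a|_*=\min\Big\{\sum_I|x_I|\sqrt{|I|}:a=\sum_Ix_I\mathbf 1_I\Big\},$$
where $I$ ranges over intervals. This defines a norm with $|a|_*\ge\|a\|$.

Say that $a$ has *$M$ pieces* if $[1,T]$ splits into at most $M$ intervals on which $a$ is monotone. Then
$$|a|_*\le\sqrt{ML}\,\|a\|.\tag{A.1}$$
Indeed, split each piece where $a$ changes sign. A resulting part with ordered absolute values $x_1\ge x_2\ge\cdots$ is a combination of nested intervals. Its cost is $\sum_ix_i(\sqrt i-\sqrt{i-1})\le\sqrt{1+\log T}\,\|x\|$. Summing over the parts by Cauchy–Schwarz gives (A.1).

**Lemma A.1.** *On an event $\mathcal E$ of probability tending to one, for all $a,b$ and all intervals $I$,*
$$|R(a,b)|\le CpL|a|_*|b|_*,\quad\|P\varepsilon[a]\|\le CL^2|a|_*,\quad\Big|\sum_{s\in I}(q_s-\mathbb Eq_s)\Big|\le Cp^{3/2}L\sqrt{|I|}.\tag{A.2}$$
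*On $\mathcal E$ we also have $|q_s-d|+|\mathbb Eq_s-d|\le C\delta d$ and*
$$\|(1-P)\varepsilon[a]\|^2\ge\tfrac34d\|a\|^2-CpL|a|_*^2.\tag{A.3}$$
*If $a$ has four pieces, then*
$$\|\varepsilon[a]\|^2=(1+O(\delta))d\|a\|^2,\qquad\|Y[a]\|^2\ge d\|a\|^2/2.\tag{A.4}$$

*Proof.* For symmetric $A$, $\operatorname{Var}\langle A,\varepsilon_t\rangle\le2\overline\mu^2\|A\|^2$. Moreover $\mathbb Eq_s=(\operatorname{tr}\Theta_s^*)^2+\|\Theta_s^*\|^2$, and the Gaussian Poincaré inequality gives $\operatorname{Var}q_s\le Cp^3$. The variables $\langle\varepsilon_s,\varepsilon_t\rangle$, $s<t$, are centred and uncorrelated. Hence $\mathbb ER(\mathbf 1_I,\mathbf 1_{I'})^2\le Cp^2|I||I'|$.

A Gaussian polynomial $F$ of degree at most four satisfies $(\mathbb E|F|^r)^{1/r}\le(r-1)^2(\mathbb EF^2)^{1/2}$ for $r\ge2$ (Janson, 1997, Theorem 5.10). Take $r$ to be a large multiple of $\log p$. Markov's inequality and a union bound give (A.2) for indicators of intervals; for the second bound, use an orthonormal basis of the range of $P$. Linearity in each argument extends the bounds to all $a,b$.

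Since $|\operatorname{tr}(\Theta_s^*-\Sigma_1^*)|\le C\sqrt{pL}$, the estimates for $q_s$ follow. Finally, (A.3) and (A.4) follow from (A.1), (A.2) and the identities $\|\varepsilon[a]\|^2=\sum q_sa_s^2+R(a,a)$ and $(1-P)Y_s=(1-P)\varepsilon_s$. ∎

From now on we work on $\mathcal E$, except when computing probabilities.

Let $(Dx)_k=x_{k+1}-x_k$. For $w\in[0,\infty)^{T-1}$, write $w(N)=\sum_{k\in N}w_k$ and
$$G=(DD^\top+\operatorname{diag}w)^{-1},\qquad K=GD,\qquad H=I_T-D^\top GD.$$
Extend $G$ by zero at the indices $0$ and $T$. The $k$-th row of $K$ is then $K_k(s)=G(k,s-1)-G(k,s)$.

**Lemma A.2.** *For every such $w$,*
$$K_k(s+1)-K_k(s)=\mathbf 1\{s=k\}-w_sG(k,s),\qquad H(t+1,s)-H(t,s)=w_tK_t(s).\tag{A.5}$$

*(i) $K_k$ is negative and nonincreasing on $[1,k]$, and positive and nonincreasing on $(k,T]$. It sums to zero, $|K_k(s)|\le1$, and $\|K_k\|^2\le2G(k,k)\le2\min(k,T-k)$.*

*(ii) $G(k,\cdot)$ is nonnegative, 1-Lipschitz and unimodal with mode $k$, and $\sum_lw_lG(k,l)\le1$.*

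*(iii) $H$ is symmetric and $0\preceq H\preceq I_T$. Its columns are positive, unimodal and sum to one.*

*Proof.* The identities follow from $G(DD^\top+\operatorname{diag}w)=I$ and $DH=(\operatorname{diag}w)K$. The inverse of an irreducible positive definite matrix with nonpositive off-diagonal entries is entrywise positive. Hence $K_k(1)<0<K_k(T)$.

By (A.5), $K_k$ can increase only at $s=k$, and by at most one. This gives the signs, the bound $|K_k|\le1$ and the shape of $G(k,\cdot)$. Also $\|K_k\|^2\le\sum_s|K_k(s)|=2G(k,k)$. Summing (A.5) over $s$ gives the last claim of (ii).

For (iii), $0\preceq D^\top GD\preceq D^\top(DD^\top)^{-1}D\preceq I_T$ and $H\mathbf 1=\mathbf 1$. Unimodality follows from (A.5). Positivity then needs checking only at the ends, where $H(1,s)=\mathbf 1\{s=1\}+K_1(s)$ and $H(T,s)=\mathbf 1\{s=T\}-K_{T-1}(s)$. Both are positive by (i) and (A.5). ∎

Both stages are described by the usual partial-sum optimality conditions; compare Mammen and van de Geer (1997) and Lemmas A.2–A.3 of Lin and Poignard. A minimizer $\theta$ over the open cone is, by convexity, an unconstrained minimizer.

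Let $\Lambda_k=T\lambda$ in the first stage and $\Lambda_k=T\lambda_2\xi_{2,k+1}$ in the second. Put $w_k=\|(D\theta)_k\|/\Lambda_k$, and call $k$ a *knot* if $w_k>0$. There are matrices $z_k$, with $z_0=z_T=0$, such that
$$z_t-z_{t-1}=\theta_t-Y_t+E_t,\qquad(D\theta)_k=w_kz_k,\qquad\|z_k\|\le\Lambda_k,\tag{A.6}$$
with equality in the last relation at knots. Here $E_t$ is $T$ times a subgradient of the entrywise penalty. It is zero in the first stage, and $\|E_t\|\le\frac12\sqrt{d/T}$ under (3.2).

Solving (A.6) gives $z_k=(Y-E)[K_k]$ and $\theta=H(Y-E)$. If $E=0$, the unconstrained minimizer is almost surely positive definite, by Lemma A.2(iii) and $T\ge p$. So the estimator exists in that case.

**Lemma A.3.** *Consider the first stage, or the second stage under (3.2).*

*(i) $\|z_k\|\le C\big(p\sqrt{G(k,k)}+m^*\eta\,G(k,k)\big)$. In particular, in a single-break design with $\tau\eta^2\le p^2$, $\|z_k\|\le Cp\sqrt\tau$ for $k\le2\tau$.*

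*(ii) $\|z_k\|\ge cp\|K_k\|$. In particular, if $n\le k\le T-n$ and $(k-n,k+n)$ contains no knot, then $\|z_k\|\ge cp\sqrt n$.*

*Proof.* We have $\|E[K_k]\|\le\frac12\sqrt d\|K_k\|$ and
$$Y[K_k]=\varepsilon[K_k]+\sum_jG(k,\tau_j)\Gamma_{\tau_j}.\tag{A.7}$$
Apply (A.4) and Lemma A.2. In the knot-free case, $K_k$ is constant on $(k-n,k]$ and on $(k,k+n]$, with values differing by one. Thus $\|K_k\|^2\ge n/2$. ∎

Write $\nabla^2z_k=z_{k+1}-2z_k+z_{k-1}$. When $E=0$, (A.6) gives $\nabla^2z=wz-DY$. Suppose that another sequence satisfies $\nabla^2z'=\omega z'-DY$ for a constant $\omega\ge0$. Then $u_k=\|z_k-z'_k\|^2$ obeys
$$\nabla^2u_k\ge2\langle z_k-z'_k,w_kz_k-\omega z_k'\rangle=(w_k+\omega)u_k+(w_k-\omega)(\|z_k\|^2-\|z'_k\|^2).\tag{A.8}$$

We combine this with the discrete *maximum principle*: a real sequence that is nonpositive at both ends of an interval, and has $\nabla^2\ge0$ wherever it is positive, is nonpositive throughout.

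**Bandwidth of the first stage.** The rest of this appendix concerns the first stage, with $\Lambda=T\lambda$. For $h>0$, put $\rho=e^{-1/h}$ and
$$\kappa_k^h(s)=\frac{\rho^{s-k}}{1+\rho}\ \ (s>k),\qquad\kappa_k^h(s)=-\frac{\rho^{k+1-s}}{1+\rho}\ \ (s\le k).$$
The sum of its squares over $\mathbb Z$ is $\psi(h)=2\rho^2/\{(1+\rho)^2(1-\rho^2)\}$, which increases from $0$ to $\infty$. Define $h$ by $\Lambda^2=d\psi(h)$, and write $\kappa_k=\kappa_k^h$.

We call $\lambda$ *admissible* if
$$\Lambda^2\ge d/16,\qquad h\le T/(4L),\qquad S:=h\eta^2=O(p^{3/2}).$$
Then $h\ge1/2$ and $\Lambda^2\asymp p^2h$. By Lemma A.3(ii), (A.1) and (A.2),
$$|K_k|_*\le C\sqrt{Lh},\qquad|R(K_k,\mathbf 1_I)|\le CL^{3/2}\Lambda\sqrt{|I|}.\tag{A.9}$$
Let $\mathcal B=[hL,T-hL]$. Lemmas A.4–A.7 hold simultaneously for all admissible $\lambda$.

**Lemma A.4.** *If $hL/2\le k\le T-hL/2$, then $f=K_k-\kappa_k$ satisfies $|f|_*\le p^{-1/9}\sqrt h$, and $|f(s)|\le C\delta^{1/3}$ for $h<s\le T-h$.*

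*Proof.* Direct substitution shows that $z'_l=(Y-\Sigma_1^*)[\kappa_l]$ solves $\nabla^2z'=\omega z'-DY$ with $\omega=\rho+\rho^{-1}-2$.

Let $k_0=\lceil hL/4\rceil$ and $k_1=T-k_0$. For $l\in[k_0,k_1]$ we have $\|\kappa_l\|^2=(1+O(e^{-L/2}))\psi(h)$. Also,
$$\|(\Theta^*-\Sigma_1^*)[\kappa_l]\|^2+\|P\varepsilon[\kappa_l]\|^2\le C(LSh+L^5h)\le C\delta\Lambda^2.$$
By (A.4), $\big|\|z'_l\|^2-\Lambda^2\big|\le u_0:=C\delta\Lambda^2$ on this interval.

Since $\|z_l\|\le\Lambda$, with equality when $w_l>0$, (A.8) gives
$$\nabla^2u\ge(w+\omega)(u-u_0).$$
The sequence $\phi_l=5\Lambda^2(\rho^{l-k_0}+\rho^{k_1-l})$ satisfies $\nabla^2\phi=\omega\phi$ and dominates $u$ at both ends. The maximum principle applied to $u-u_0-\phi$ yields $u_k\le C\delta\Lambda^2$.

Now $(1-P)(z_k-z'_k)=(1-P)\varepsilon[f]$ and $|f|_*\le C\sqrt{Lh}$. So (A.3) gives $\|f\|^2\le C\delta h$.

By (A.5) and the formula for $\kappa_k$, $f(s+1)\le f(s)+1/h$. Suppose that $|f(s)|=x$, which is at most $2$. Then $|f|\ge x/2$ at no fewer than $xh/2$ points, to the left of $s$ if $f(s)>0$ and to the right otherwise. Hence $x^3h/8\le C\delta h$.

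For the remaining bound, round $\kappa_k$ towards zero to a multiple of $\sqrt\delta$, obtaining $\bar\kappa$. Then $\|\kappa_k-\bar\kappa\|^2\le\sum_s\min(\delta,\kappa_k(s)^2)\le C\delta hL$. Both $K_k-\bar\kappa$ and $\kappa_k-\bar\kappa$ have $C\delta^{-1/2}$ pieces. By (A.1), $|f|_*\le C\delta^{1/4}L\sqrt h\le p^{-1/9}\sqrt h$. ∎

**Lemma A.5.** *(i) Every knot has $G(k,k)\ge ch$. All entries of $H$ are at most $C/h$.*

*(ii) If $k\in\mathcal B$ and $j$ is an integer with $h/L^2\le j\le\lceil h\rceil$, then $w((k-j,k+j))\ge cj/h^2$. Hence $w(N)\ge c|N|/h^2$ for every interval $N\subset\mathcal B$ with $|N|\ge4h$.*

*(iii) $G(k,k)\asymp h$ on $\mathcal B$, and $G(k,k)\le hL$ everywhere.*

*Proof.* (i) Let $k$ be a knot with $G(k,k)\le h$. Then $m^*\eta G(k,k)\le C\sqrt{LS\,G(k,k)}$, so Lemma A.3(i) gives $\Lambda\le Cp\sqrt{G(k,k)}$. Thus $G(k,k)\ge c_1h$ at every knot, for a constant $c_1>0$.

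By Lemma A.2(ii), the $w$-mass within distance $c_1h/2$ of a knot is at most $2/(c_1h)$. Any $\lceil h\rceil$ consecutive sites therefore have mass at most $C/h$. On $\lceil h\rceil$ consecutive indices, a column of $H$ has an entry at most $1/h$. By (A.5), it varies there by at most $C/h$.

(ii) Take $s=k+j+1$. From $(DD^\top+\operatorname{diag}w)K=D$ we get
$$K_{k+j}(s)+K_{k-j}(s)-2K_k(s)=\sum_{|l-k|<j}(j-|l-k|)w_lK_l(s)\le j\,w((k-j,k+j)).$$
By Lemma A.4, the left side equals $\rho(1-\rho^j)^2/(1+\rho)+O(\delta^{1/3})\ge cj^2/h^2$. For the second claim, pack $N$ with disjoint windows having $j=\lceil h\rceil$.

(iii) On $\mathcal B$, Lemma A.4 gives $2G(k,k)\ge\|K_k\|^2\ge ch$. Part (ii) and Lemma A.2(ii) give $(G(k,k)-h)c/h\le1$. Off $\mathcal B$, use $G(k,k)\le\min(k,T-k)$. ∎

Fix a site $k$ and an integer $1\le j\le2h$ with $j\le k\le T-j$. Put $I_+=(k,k+j]$, $I_-=(k-j,k]$, $\beta=K_k(k)+K_k(k+1)$ and
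$$A_\pm=jw_k\|z_k\|^2+2\sum_{0<i<j}(j-i)w_{k\pm i}\langle z_k,z_{k\pm i}\rangle,$$
$$B_\pm=j\langle z_k,\Gamma_k\rangle+2\sum_{0<i<j}(j-i)\langle z_k,\Gamma_{k\pm i}\rangle,\qquad Z_\pm=\beta\sum_{s\in I_\pm}(q_s-\mathbb Eq_k).$$

**Lemma A.6.** *There is a number $\alpha_k$, depending on neither $j$ nor the sign, such that*
$$\begin{aligned}\|z_{k\pm j}\|^2-\|z_k\|^2={}&\pm\alpha_kj+A_\pm+A'_\pm-B_\pm-Q_\pm\mp Z_\pm\mp2R(K_k,\mathbf 1_{I_\pm})\\&+O\big(\Lambda\sqrt j/L+pL^2j+L\eta^2j^2\big),\end{aligned}\tag{A.10}$$
*where*
$$0\le A'_\pm\le Cd\,G(k,k)\,j\sum_{0\le i<j}w_{k\pm i},\qquad0\le Q_\pm\le Cdj^2/h.$$
*Moreover $\|z_{k\pm j}-z_k\|^2\le Cdj$. If $k\in\mathcal B$, then $|Z_\pm|\le L^2p^{4/3}j$.*

*Proof.* Write $I=I_\pm$, $v=H\mathbf 1_I$ and $b=v-\mathbf 1_I$. By (A.6), $\pm(z_{k\pm j}-z_k)=(\theta-Y)[I]=Y[b]$. The left side of (A.10) is therefore
$$\pm2\langle z_k,(\theta-\Theta^*)[I]\rangle\mp2\langle z_k,\varepsilon[I]\rangle+\|Y[b]\|^2.$$

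*First term.* Let $\bar\theta$ be the average of $\theta-\Theta^*$ over the indices $k$ and $k+1$. Summing the increments $w_lz_l-\Gamma_l$ shows that this term equals $\pm2j\langle z_k,\bar\theta\rangle+A_\pm-B_\pm$.

*Second term.* By (A.7), (A.2) and Lemma A.5(iii),
$$\langle z_k,\varepsilon[I]\rangle=\sum_{s\in I}q_sK_k(s)+R(K_k,\mathbf 1_I)+O(L^{7/2}\sqrt{Shj}).$$
The error is $O(\Lambda\sqrt j/L)$.

*Third term.* Each column of $H$ has two pieces and squared norm at most $C/h$, so $|b|_*\le C\sqrt{Lj}$. The entries of $b$ sum to zero and their absolute values sum to at most $2j$, so $\|\Theta^*[b]\|\le C\sqrt L\eta j$. By (A.2),
$$\|Y[b]\|^2=\sum_{s\in I}q_s-Q_\pm+O(pL^2j+L\eta^2j^2),\qquad Q_\pm=2\sum_{s\in I}q_sv_s-\sum_sq_sv_s^2.$$
Since $H^2\preceq H$, we have $\|v\|^2\le\sum_{s\in I}v_s\le Cj^2/h$. Together with $v\ge0$ and $q_s=(1+o(1))d$, this gives the bounds on $Q_\pm$ and on $\|z_{k\pm j}-z_k\|^2$.

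It remains to collect $\sum_{s\in I}q_s(1\mp2K_k(s))$. Let $s$ be the $n$-th point of $I$, counted outwards from the site $k$. By (A.5),
$$1\mp2K_k(s)=\mp\beta+e_s,\qquad e_s=w_kG(k,k)+2\sum_{0<i<n}w_{k\pm i}G(k,k\pm i).$$
Taking $A'_\pm=\sum_{s\in I}q_se_s$ and $\alpha_k=2\langle z_k,\bar\theta\rangle-\beta\,\mathbb Eq_k$ proves (A.10).

On $\mathcal B$, Lemma A.4 gives $|\beta|\le C\delta^{1/3}$. Hence $|Z_\pm|\le C\delta^{4/3}dj\le L^2p^{4/3}j$. ∎

Define
$$g=\lceil hp^{-2/3}\rceil,\qquad U=p^{4/3}+p^2/h,\qquad U_k=U+S\,\mathbf 1\{\min_i|k-\tau_i|<g\}.$$

**Lemma A.7.** *Let $k$ be a knot. Suppose either that $k\in\mathcal B$, or that $h\ge p$ and $\operatorname{tr}\Theta^*_t$ is constant on $(k-g,k+g]$. Then $\Lambda^2w_k\le CL^2U_k$. If $k\in\mathcal B$, then also*
$$\mp R(K_k,\mathbf 1_{I_\pm})\le CL^2U_kj+C\Lambda\sqrt j/L\qquad(1\le j\le g).\tag{A.11}$$

*Proof.* By Lemmas A.5(i) and A.2(i), $g\le k\le T-g$. For $0<i<g$ we have $\|z_{k\pm i}-z_k\|^2\le Cdhp^{-2/3}\le\Lambda^2$, so $\langle z_k,z_{k\pm i}\rangle\ge0$. Hence $A_\pm\ge j\Lambda^2w_k$ for $j\le g$.

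By (A.7), (A.2) and (A.9),
$$\langle z_k,\Gamma_l\rangle=\sum_iG(k,\tau_i)\langle\Gamma_{\tau_i},\Gamma_l\rangle+O(L^{5/2}\sqrt S).\tag{A.12}$$
This is $O(L^{3/2}S+p)$. Since $B_\pm=0$ unless a break is at distance less than $g$, we get $|B_\pm|\le CL^2U_kj$. Also $Q_\pm+pL^2j+L\eta^2j^2\le CUj$, because $dg/h\le CU$.

The left side of (A.10) is nonpositive at a knot. Therefore
$$(\Lambda^2w_k\pm\alpha_k)j\mp2R(K_k,\mathbf 1_{I_\pm})\le CL^2U_kj+|Z_\pm|+C\Lambda\sqrt j/L.\tag{A.13}$$

Take $j=g$. In the first case, Lemma A.6 bounds $Z_\pm$. In the second, $|\beta|\le1$, $|\mathbb Eq_s-\mathbb Eq_k|\le Cp$ and $g\ge p^{1/3}$, so (A.2) gives $|Z_\pm|\le CLp^{4/3}g$.

Now use (A.9) and $\Lambda/\sqrt g\le Cp^{4/3}$. The two signs of (A.13) yield $\Lambda^2w_k+|\alpha_k|\le CL^2U_k$. Substituting this back into (A.13) gives (A.11). ∎

Inequality (A.11) forces two approximate random walks to stay below a boundary, and this makes knots rare. We need the following variant of a classical persistence bound. For the use of optional stopping with moving boundaries, see Denisov, Sakhanenko and Wachtel (2018).

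**Lemma A.8.** *Let $\zeta_1,\dots,\zeta_n$ be independent and centred, with $\mathbb E\zeta_i^2\ge c_0$ and $\mathbb Ee^{c_0|\zeta_i|}\le2$. Let $\sigma_j=\zeta_1+\dots+\zeta_j$ and $\varphi(j)=C_0\{j/\sqrt n+\sqrt j/\log(en)\}$. Then*
$$\mathbb P\big(\sigma_j\le\varphi(j)\text{ for all }j\le n\big)\le C\log(en)/\sqrt n,$$
*where $C$ depends only on $c_0,C_0>0$.*

*Proof.* Let $\vartheta$ be the first $j$ with $\sigma_j>\varphi(j)$, and let $\pi_j=\mathbb P(\vartheta>j)$. The overshoot at $\vartheta$ is at most $\max_i|\zeta_i|$, whose mean is at most $C\log(en)$. Since $\mathbb E\sigma_{j\wedge\vartheta}=0$,
$$\mathbb E[(\varphi(j)-\sigma_j)\mathbf 1\{\vartheta>j\}]\le C\log(en)+\sum_{i=0}^{j-1}(\varphi(i+1)-\varphi(i))\pi_i.$$

The left side is at least $\mathbb E[(-\sigma_j)_+\mathbf 1\{\vartheta>j\}]$. Coordinatewise nonincreasing functions of independent variables are nonnegatively correlated (Harris, 1960). So it is at least $\pi_j\mathbb E|\sigma_j|/2$. Hölder's inequality gives $\mathbb E|\sigma_j|\ge(\mathbb E\sigma_j^2)^{3/2}(\mathbb E\sigma_j^4)^{-1/2}\ge c\sqrt j$.

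Thus $y_j=\sqrt j\,\pi_j$ satisfies
$$y_j\le C\log(en)+C\sum_{i=1}^{j-1}\frac{\varphi(i+1)-\varphi(i)}{\sqrt i}\,y_i.$$
The coefficients have a bounded sum over $i<n$. The discrete Gronwall inequality concludes. ∎

**Lemma A.9.** *Fix a deterministic $h'\ge1/2$, and let $U'_k$ be $U_k$ computed with $h'$. There is a random set $\mathcal K(h')$ of sites such that*
$$\mathbb P(k\in\mathcal K(h'))\le CL^5U_k'^2/(p^2h').$$
*On $\mathcal E$, it contains every knot in $\mathcal B$, for every admissible $\lambda$ with $h\le h'\le he^{1/L^3}$.*

*Proof.* Put $x=L^2U'_k/(p\sqrt{h'})$ and $n=\lfloor x^{-2}\rfloor\le h'p^{-2/3}L^{-4}$. If $n=0$, include $k$; the probability bound is then trivial. If $n>\min(k,T-k)$, exclude $k$.

Otherwise, let $a$ be $\kappa_k^{h'}$ with its entries in $(k-n,k+n]$ set to zero, and let $V=\varepsilon[a]$. Include $k$ when $V\ne0$ and, for both signs and all $j\le n$,
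$$\mp\langle V,\varepsilon[I_\pm]\rangle/\|V\|\le\varphi(j),\tag{A.14}$$
where $C_0$ is a large constant.

Given $V$, the two walks in (A.14) are independent and have independent increments. Each increment has the form $\sum_i\ell_i(\chi_i^2-1)$, with independent standard normal $\chi_i$ and $\underline\mu^2\le\sum_i\ell_i^2\le\overline\mu^2$. Lemma A.8 bounds the probability of (A.14) by $C\log^2(en)/n\le CLx^2$, as required.

Now let $k\in\mathcal B$ be a knot, and note that $n\le g\le\min(k,T-k)$. The derivative of $\rho^i/(1+\rho)$ with respect to $h$ is
$$\frac{\rho^i}{(1+\rho)h^2}\Big(i-\frac\rho{1+\rho}\Big).$$
So $\partial_h\kappa_k^h$ has four pieces and norm at most $C/\sqrt h$. By (A.1), $|\kappa_k^h-\kappa_k^{h'}|_*\le CL^{-5/2}\sqrt h$ and $|a-\kappa_k^{h'}|_*\le C\sqrt{Ln}$. With Lemma A.4, this gives $|K_k-a|_*\le CL^{-5/2}\sqrt h$.

Because $a$ vanishes on $I_\pm$, we have $\langle V,\varepsilon[I_\pm]\rangle=R(a,\mathbf 1_{I_\pm})$. By (A.2), this differs from $R(K_k,\mathbf 1_{I_\pm})$ by at most $C\Lambda\sqrt j/L$. By (A.4), $\|V\|\ge c\Lambda$. Finally $U_k\le CU'_k$, so (A.11) bounds the left side of (A.14) by $C(xj+\sqrt j/L)\le\varphi(j)$. ∎

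## Appendix B Proofs

### B.1 Proof of Proposition 3.1

A knot in $[\tau/2,3\tau/2]$ gives $T\lambda\le Cp\sqrt\tau$, by Lemma A.3(i). A knot-free interval of $2n-1$ sites gives $T\lambda\ge cp\sqrt n$, by Lemma A.3(ii). Hence $n\le C\tau$. ∎

### B.2 Proof of Theorem 3.2

Here $S\asymp S_\lambda$ and $p\le h\le C\mathcal I_{\min}/L^2$. Thus $\lambda$ is admissible and $U\le2p^{4/3}$. All sites within $h$ of a break belong to $\mathcal B$. Take $g=\lceil hp^{-2/3}\rceil$. Point (i) follows from Lemma A.7, since $J_{k+1}=\Lambda w_k$.

***Proof of point (ii).*** Fix $k=\tau_j$. For $i\ne j$, apply Lemmas A.2(ii) and A.5(ii) to the interval between $k$ and $\tau_i$. They give $G(k,\tau_i)\le Ch^2/\mathcal I_{\min}\le Ch/L^2$. Since $G(k,k)\ge ch$, (A.12) yields
$$\langle z_k,\Gamma_k\rangle\ge cS.$$

Let $r=\lceil L^4\Lambda^2/S^2\rceil$. As $\Lambda^2/S^2\asymp p^2/(S\eta^2)\ge c\sqrt p$, we have $r\le2L^4\Lambda^2/S^2\le g$. Put $W=w((k-r,k+r))$.

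Let $n_\pm$ be the least integers $n\ge r$ for which $k\pm n$ is a knot. By Lemma A.5(ii), they exist and $n_\pm\le Ch/L^2$.

Apply (A.10) with window length $n_\pm$. Its left side is nonnegative. Moreover $B_\pm=n_\pm\langle z_k,\Gamma_k\rangle$, $Q_\pm\ge0$ and $A_\pm+A'_\pm\le Cn_\pm\Lambda^2W$. Divide by $n_\pm$, add the two inequalities to cancel $\alpha_k$, and use (A.9):
$$cS\le C\Lambda^2W+C\Big(\frac{L^{3/2}\Lambda}{\sqrt r}+L^2p^{4/3}+\frac SL\Big)=C\Lambda^2W+o(S).$$
Hence $\Lambda^2W\ge cS$.

By Lemma A.9, the expected number of points of $\mathcal K(h)$ in the $m^*$ windows $(\tau_j-r,\tau_j+r)$ is at most $Cm^*rL^5S^2/(p^2h)\le CL^{19/2}$. With probability tending to one, the windows therefore contain at most $L^{10}$ knots. Each window then has a knot $l$ with $\Lambda^2w_l\ge cSL^{-10}$. ∎

### B.3 Proof of Theorem 3.3

Regard $N$ and $N'$ as sets of sites. Then $|N'|\ge T/(4L)$, and $N'$ lies at distance at least $T/(4L)$ from $0$ and $T$.

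Consider the grid of values $h'=\frac12e^{i/L^3}$, $i\ge0$, up to a large constant multiple of $\tau$. It has $O(L^{7/2})$ points. On this grid, $U_k'=U':=p^{4/3}+p^2/h'$ for all $k\ge T/(4L)$. By Lemma A.9 and Markov's inequality, with probability $1-O(L^{-1/2})$ every grid point satisfies
$$\big|\mathcal K(h')\cap[T/(4L),T)\big|\le L^9TU'^2/(p^2h').\tag{B.1}$$
Work on this event and on $\mathcal E$, and take any $\lambda>0$.

Suppose first that $\Lambda\le\sqrt d/4$. We have $D\theta=DY+\nabla^2z$ and $\|\nabla^2z_k\|\le\sqrt d$. By (A.4), $\|(DY)_k\|=(1+o(1))\sqrt{2d}$. All fitted jumps are thus of the same order, and the claim holds. It also holds if $[\tau/2,3\tau/2]$ contains no knot.

In the remaining case, Lemma A.3(i) gives $h\le C\tau$. So $\lambda$ is admissible and $N'\subset\mathcal B$. A knot $l\in[\tau/2,3\tau/2]$ lies in $\mathcal B$ unless $h>\tau/(2L)\ge p$. Lemma A.7 applies either way, and gives
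$$\Lambda^2w_l\le CL^2(U+S)\le CL^2U\big(1+\tau\eta^2/p^{4/3}\big).$$
It suffices to show that $\Lambda^2\max_{N'}w\ge cUL^{-10}$.

By Lemma A.5(ii), $w(N')\ge c|N'|/h^2$. If $h\le p^{2/3}$, averaging over $N'$ gives $\Lambda^2\max_{N'}w\ge cp^2/h\ge cU$.

If $h>p^{2/3}$, then $U\asymp p^{4/3}$. Round $h$ up to the grid. By Lemma A.9 and (B.1), $N'$ has at most $CL^9Tp^{2/3}/h$ knots. Therefore
$$\Lambda^2\max_{N'}w\ge c\,p^2h\cdot\frac T{Lh^2}\cdot\frac h{L^9Tp^{2/3}}=\frac{cp^{4/3}}{L^{10}}.\qquad∎$$

### B.4 Proof of Theorem 3.4

The chosen $\lambda$ has $S_\lambda=L^{\nu-2}\mathcal R$. Since $4/3+1/7<3/2$, Theorem 3.2 applies. Its radius satisfies
$$g\le\frac{L^\nu\mathcal R}{p^{2/3}\eta^2}\le\frac{\mathcal I_{\min}}{p^{2/3}},\qquad g\eta\le\frac{CS_\lambda}{\eta}\le C\sqrt{S_\lambda T}\le p\sqrt T.$$

In this proof, $z$, $w$ and $\Lambda_k$ refer to the second stage. Call a site *far* if it is at distance at least $g$ from every $\tau_j$. At far sites, the first-stage jump is at most $\bar a$. Near each $\tau_j$, Theorem 3.2(ii) gives a site $k_j$ whose first-stage jump is at least $c\bar aL^{1/\mu_2}(T/\mathcal I_{\min})^{1/(2\mu_2)}$. Consequently,
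$$\Lambda_k\ge p\sqrt{TL}\ \text{ at far sites},\qquad\Lambda_{k_j}\le Cp\sqrt{\mathcal I_{\min}/L}.\tag{B.2}$$

*No far site is a knot.* Set $k_0=0$ and $k_{m^*+1}=T$. On $[k_{j-1},k_j]$, define
$$z'_k=\frac{k-k_{j-1}}{k_j-k_{j-1}}\,Y[(k_{j-1},k_j]]-Y[(k_{j-1},k]].$$
This sequence vanishes at both ends and satisfies $\nabla^2z'=-DY$. On this interval, $\Theta_t^*=\Sigma_j^*$ except at no more than $2g$ indices, where the difference has norm at most $\eta_{\max}$. By (A.4), $\|z_k'\|\le C(p\sqrt T+g\eta)\le Cp\sqrt T$.

With $\omega=0$, (A.8) gives $\nabla^2u\ge w(u-Cp^2T)$. By (B.2), $u\le Cp^2T$ at both ends. The maximum principle yields $\|z_k\|\le Cp\sqrt T$ throughout. At far sites this is less than $\Lambda_k$.

*Every break is found.* Suppose that no knot is at distance less than $g$ from $\tau_j$. Then none is within $\mathcal I_{\min}/2$ of $k_j$. Lemma A.3(ii) gives $\|z_{k_j}\|\ge cp\sqrt{\mathcal I_{\min}}$, contradicting (B.2).

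Hence $d_H(\widehat{\mathcal T},\mathcal T^*)\le g$. ∎

### B.5 Proof of Theorem 3.5

Condition (3.1) and Assumption 3 imply $T/\tau\ge L^{2+30\mu_2}$ and $\tau\eta^2\le p^{3/2}$. So Theorem 3.3 applies. Work on its event and on $\mathcal E$; neither depends on the tuning parameters. Let $\Phi\ge1$ be the factor in that theorem. By (3.1),
$$\Phi^{\mu_2}\le CL^{(12-\nu)\mu_2}\sqrt{T/\tau}\le CL^{-1}\sqrt{T/\tau}.$$

Suppose that the second stage has a knot $l\in[\tau/2,3\tau/2]$ and a knot-free interval $N$ of at least $T/L$ sites. Theorem 3.3 gives a site $k$ in the middle third of $N$ with $J_{l+1}\le\Phi J_{k+1}$. For every $a_T$, it follows that $\max(J_{l+1},a_T)\le\Phi\max(J_{k+1},a_T)$. Hence $\Lambda_k\le\Phi^{\mu_2}\Lambda_l$.

The two parts of Lemma A.3, applied to the second stage, now give
$$cp\sqrt{T/L}\le\|z_k\|\le\Lambda_k\le\Phi^{\mu_2}\Lambda_l=\Phi^{\mu_2}\|z_l\|\le Cp\sqrt T/L.$$
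This is impossible for large $p$, which proves the dichotomy. In the second alternative, $\widehat{\mathcal T}$ contains a date of size $(1-o(1))T$, while $\tau=o(T)$. The bound on $d_H$ follows. ∎

### B.6 Proof of Proposition 3.6

We have $\|a^k\|=1$ and $|a^k|_*\le2$. On $\mathcal E$, $\|Y_s\|^2-q_s=\|\Theta_s^*\|^2+2\langle\Theta_s^*,\varepsilon_s\rangle=O(p)$. By (A.2),
$$F_k=\|Y[a^k]\|^2-\sum_s(a_s^k)^2\|Y_s\|^2=\|\Theta^*[a^k]\|^2+O\big(pL+L^2\|\Theta^*[a^k]\|\big).$$
Put $v=\eta^2\tau(T-\tau)/T\ge\tau\eta^2/2$. Direct calculation gives $\|\Theta^*[a^k]\|^2\le v\min(k/\tau,\tau/k)$, with equality at $k=\tau$. The error above is $o(v)$ uniformly in $k$, so $\min(\check k/\tau,\tau/\check k)\to1$. ∎

## References

Bleakley, K. and Vert, J.-P. (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

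Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Annals of Probability* 46.

Gibberd, A. J. and Roy, S. (2017). Multiple changepoint estimation in high-dimensional Gaussian graphical models. arXiv:1712.05786.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association* 105.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* 40.

Lin, Y. and Poignard, B. (2026). Change-point detection in variance-covariance matrix. arXiv:2605.12881.

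Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25.

Qian, J. and Su, L. (2016). Shrinkage estimation of regression models with multiple structural changes. *Econometric Theory* 32.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Song, R. (2026). On detecting multiple simultaneous change-points in high dimensional non-stationary time series. arXiv:2609.15479.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* 27.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101.
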